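# Gradient Descent Learns the Dimension of Continuous Data, Whatever Its Covariance, in Two-Layer Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gao, Zou and Cao (2025) showed that the stable rank of a trained two-layer convolutional neural network (CNN) recovers the rank of the clean data, when each clean patch is one of finitely many orthonormal vectors. In that model, the number of distinct patches, the dimension of their span and the stable rank of the clean data coincide. We ask which of the three the network measures. We let the clean patches of each class have a smooth density on a $K$-dimensional subspace, for example a centered Gaussian with any nonsingular covariance. We prove that population gradient descent on a sufficiently wide finite CNN drives the filters of each class to a tight frame of that subspace. Their stable rank therefore tends to exactly $K$, at every background noise level and every initialization scale. The test loss decays as a power law whose exponent we determine. We also prove finite-sample versions, valid for a number of iterations polynomial in the sample size.

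## 1 Introduction

A trained network often uses far fewer directions than its size allows, and the rank of its first layer is a natural way to count them. On nearly orthogonal inputs, gradient descent gives two-layer ReLU-type networks a bounded stable rank (Frei et al., 2022; Kou et al., 2023). On Gaussian inputs, weight decay confines the first layer to the subspace that determines the label (Mousavi-Hosseini et al., 2022).

Zhang et al. (2025) obtained a sharper conclusion for CNNs. Their clean patches are drawn uniformly from $K$ orthonormal vectors per class. Each vector is learned by one filter, so the filters of each class reach a stable rank close to $K$.

This mechanism counts distinct patches. The PCA-truncated images in their experiments, however, vary continuously in a subspace and have unequal variances along it. For such data the number of possible patches is infinite, the dimension is $K$, and the stable rank can be close to $1$. Gradient updates are weighted sums of patches, so one might expect the filters to inherit the anisotropy of the data. We prove that they lose it:

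> *The stable rank of the filters converges to the dimension of the clean patches, and not to their stable rank.*

Our contributions are as follows.

- We determine the limiting spectrum of the filters of each class. Their normalized Gram matrix converges to the orthogonal projection onto the class subspace. To our knowledge, no earlier result identifies this spectrum for a nonlinear network trained on continuous, anisotropic data.
- With $s$ object patches per image, the weights grow as $t^{1/(sK+2)}$ and the test loss decays as $t^{-sK/(sK+2)}$. The rates in Zhang et al. (2025) are $\log t$ and $1/t$. For continuous data, the dimension can thus also be read from the learning curve.
- The proof is global and does not assume that the iterates converge. An integration by parts shows that the Gram matrix grows by a multiple of the identity, up to an error. We control the error by showing that a large error would expand volumes in filter space faster than the norms of the filters permit.

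**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, $\Delta$ for the Laplacian, and $x_+=\max\{x,0\}$. The closed centered ball of radius $r$ in $\mathbb R^K$ is $\mathbb B(r)$. Positive constants $c,C,\gamma_0$ may depend on the data distribution (including $d$ and the noise level), the activation and the initialization scale. They never depend on the width, sample size, learning rate or iteration. The values of $c,C$ may change between lines, and $x\asymp y$ means $cy\le x\le Cy$.

## 2 Problem setup

**Definition 2.1** (Rudelson and Vershynin, 2007). The stable rank of a nonzero matrix is $\mathrm{sr}(A)=\|A\|_F^2/\|A\|_2^2$.

We keep the backgrounds and the network of Zhang et al. (2025), and make the object patches continuous.

**Definition 2.2** (Continuous low-rank images with noisy backgrounds). Let $d>2K$ and $1\le s<P$. Let $U_{+1},U_{-1}\in\mathbb R^{d\times K}$ together have $2K$ orthonormal columns, and let $\Pi$ project onto the orthogonal complement of these columns. Let $p_{+1},p_{-1}$ be densities on $\mathbb R^K$. A pair $(X,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$. Given $y$, the input $X=[x^{(1)},\dots,x^{(P)}]$ consists of the following independent patches, in any order:

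- object patches $U_yz_1,\dots,U_yz_s$, with $z_i\sim p_y$;
- background patches $\xi_1,\dots,\xi_{P-s}\sim N(0,\sigma_{\rm noise}^2\Pi)$.

**Proposition 2.3.** Let the columns of $\hat X_j$ be all patches of the class-$j$ images among $n$ samples, and let $\Sigma_j=\int zz^\top p_j(z)\,dz$. Almost surely, as $n\to\infty$,
$$
\mathrm{sr}(\hat X_j)\to\frac{s\operatorname{tr}\Sigma_j+(P-s)(d-2K)\sigma_{\rm noise}^2}{\max\{s\|\Sigma_j\|_2,\ (P-s)\sigma_{\rm noise}^2\}} .
$$

Even for centered Gaussian $p_j$, this limit can be any number in $(1,d-K]$.

**Two-layer CNNs.** Let $W_j\in\mathbb R^{m\times d}$ have rows $w_{j,1},\dots,w_{j,m}$, and let $W$ stack $W_{+1}$ and $W_{-1}$. The network is
$$
f(W,X)=\sum_{j=\pm1}\frac jm\sum_{r=1}^m\sum_{p=1}^P\sigma(\langle w_{j,r},x^{(p)}\rangle).
$$
The activation is the Huberized ReLU, given by $\sigma(0)=0$ and $\sigma'(x)=\min\{1,(x_+/\kappa)^{q-1}\}$, with $\kappa>0$ and $q\ge3$.

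**Training algorithm.** Let $\ell(x)=\log(1+e^{-x})$ and $L_{\mathcal D}(W)=\mathbb E\,\ell(yf(W,X))$. Let $L_S$ be the corresponding average over $n$ independent samples. The entries of $W^{(0)}$ are independent $N(0,\sigma_0^2)$, and
$$
W^{(t+1)}=W^{(t)}-\eta\nabla_WL_S(W^{(t)}).
$$
We allow $n=\infty$, which means $L_S=L_{\mathcal D}$. Throughout, put
$$
D=sK,\qquad \gamma=\eta/m,\qquad \bar t=1+\gamma t,\qquad T^*=\big\lfloor (n^{1/(3D+6)}-1)/\gamma\big\rfloor .
$$
In particular, $T^*=\infty$ when $n=\infty$.

## 3 Stable rank of CNNs

**Condition 3.1.**

1. $K\ge2$. Each $p_j$ is $C^1$, with $p_j(0)>0$ and $p_j(z)+|\nabla p_j(z)|\le Ce^{-c|z|^2}$.
2. Either (a) both densities are even, or (b) $p_{+1}=p_{-1}$.
3. The learning rate satisfies $0<\eta\le\gamma_0m$, for a sufficiently small constant $\gamma_0\le1$.
4. The sample size satisfies $m^4\le n\le\infty$.

Case (a) includes centered Gaussians with two unrelated nonsingular covariances. Case (b) includes Gaussians with any mean, and finite Gaussian mixtures. In particular, it includes the patch distribution of Zhang et al. (2025) after an arbitrarily small Gaussian blur within each subspace. There is no restriction on $\sigma_0>0$ or $\sigma_{\rm noise}\ge0$.

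**Theorem 3.2.** For every $\delta>0$ there is $m_0$, independent of $n$ and $\eta$, with the following property. If Condition 3.1 holds and $m\ge m_0$, then with probability at least $1-\delta$ the following hold for both $j\in\{\pm1\}$.

1. The stable rank of the filters approaches the dimension:
$$
\sum_{1/\gamma\le t\le T^*}\frac1t\,\big|\mathrm{sr}(W_j^{(t)})-K\big|\le C .
$$
If $n=\infty$, then moreover $\lim_{t\to\infty}\mathrm{sr}(W_j^{(t)})=K$.
2. For all $t\le T^*$, the test loss satisfies $L_{\mathcal D}(W^{(t)})\asymp \bar t^{\,-D/(D+2)}$.

The limit in the first conclusion is taken at a fixed finite width, and it has no error term. For large finite $n$, the weights $1/t$ sum to order $\log n$. The weighted average error of the stable rank is therefore $O(1/\log n)$.

The hypothesis $p_j(0)>0$ cannot simply be dropped. Suppose $p_j$ is supported in a circular cone of half-angle $\vartheta<\pi/2$. Each row of $(W_j^{(t)}-W_j^{(0)})U_j$ is a nonnegative combination of vectors in that cone. This matrix thus has stable rank at most $1/\cos^2\vartheta$, whatever $K$ is.

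Our regime differs from that of Zhang et al. (2025). They take $d$ much larger than $n$, whereas we fix the distribution and take $m$ and $n$ large. We do not claim that $m_0$ or $C$ depends polynomially on the fixed parameters.

## 4 CNNs learn a tight frame of the clean-data subspace

Vectors form a *tight frame* of a subspace if the sum of their outer products is a multiple of the projection onto it. The next theorem shows that the filters approach such a frame. The multiple is determined by the accumulated loss. Define
$$
L_j(W)=\mathbb E[\mathbf 1_{y=j}\,\ell(yf(W,X))],\qquad \tau_{j,t}=1+\gamma\sum_{t'<t}L_j(W^{(t')}).
$$

**Theorem 4.1.** Under the conditions of Theorem 3.2, with probability at least $1-\delta$, the following hold for both $j$ and all $t\le T^*$. First, $\tau_{j,t}\asymp\bar t^{\,2/(D+2)}$ and
$$
\bigg\|\frac{(W_j^{(t)}U_j)^\top W_j^{(t)}U_j}{2sm\,\tau_{j,t}}-I_K\bigg\|_2\le C\,\bar t^{\,-c}.
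$$
Second, the other components of the filters satisfy
$$
\|W_j^{(t)}U_{-j}\|_F^2\le Cm,\qquad \sum_{t\le T^*}\frac{\gamma}{\bar t}\cdot\frac{\|W_j^{(t)}\Pi\|_F^2}{m\,\tau_{j,t}}\le C .
$$
If $n=\infty$, then $W_j^{(t)\top}W_j^{(t)}/(2sm\,\tau_{j,t})\to U_jU_j^\top$ as $t\to\infty$.

The two classes have comparable scales, which need not be equal. For the full filter matrix we obtain the following.

**Corollary 4.2.** Assume Condition 3.1.

1. Let $n=\infty$. On the event of Theorem 4.1, as $t\to\infty$, exactly $2K$ singular values of $W^{(t)}$ have order $\sqrt m\,\bar t^{\,1/(D+2)}$. The others have smaller order.
2. Let $p_{+1}=p_{-1}$ and fix any $A>0$. With probability tending to one as $m\to\infty$, we have $|\mathrm{sr}(W^{(t)})-2K|\le C\bar t^{\,-c}$ for all $t\le A/\gamma$. The constants do not depend on $A$.

## 5 Overview of proof technique

We state four lemmas and deduce the theorems from them. The lemmas are proved in Appendix C.

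### 5.1 Proof of Theorem 4.1

We treat finite and infinite width together. Index the filters by a probability space $(\Omega,\mu)$, and replace the average over $r$ in $f$ by an integral. The parameter is then $w=(w_{+1},w_{-1})\in L^2(\mu;\mathbb R^{2d})$. We write $L=L_{\mathcal D}$, and $\|\cdot\|$ and $\nabla L$ refer to this Hilbert space. For $\Omega=\{1,\dots,m\}$ with the uniform measure, $\|w\|^2=\|W\|_F^2/m$, and gradient descent reads $w^{t+1}=w^t-\gamma\nabla L_S(w^t)$.

Call a finite or infinite trajectory *admissible* if
$$
\|w^0\|\le1+\sigma_0\sqrt{2d},\qquad w^{t+1}=w^t-\gamma\nabla L(w^t)+\gamma\nu^t,\qquad\|\nu^t\|\le\bar t^{\,-D-2}.
$$
The *infinite-width trajectory* has $\Omega=\mathbb R^{2d}$, $\mu=N(0,\sigma_0^2I)$, $w^0=\mathrm{id}$ and $\nu^t=0$.

Split the filters into components
$$
a_j=U_j^\top w_j,\qquad b_j=U_j^\top w_{-j},\qquad u_j=\Pi w_j,
$$
and write $a=(a_{+1},a_{-1})$, and likewise $b$ and $u$. Put $\phi_{a_j}(z)=\int\sigma(\langle a_j,z\rangle)\,d\mu$, and define $\phi_{b_j},\phi_{u_j}$ in the same way. These functions are convex, nonnegative and zero at the origin. The margin $M=yf$ equals
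$$
M=\sum_{i=1}^s(\phi_{a_y}-\phi_{b_y})(z_i)+y\beta,\qquad\beta=\sum_{i=1}^{P-s}(\phi_{u_{+1}}-\phi_{u_{-1}})(\xi_i).
$$
The background thus acts as a random bias $\beta$ that is independent of the label. With $M$ held fixed, define the convex function
$$
\Psi_j(x)=s\,\mathbb E\big[\mathbf 1_{y=j}|\ell'(M)|\,\sigma(\langle x,z_1\rangle)\big],\qquad x\in\mathbb R^K.
$$
Then $\nabla_{a_j}L=-\nabla\Psi_j(a_j)$ and $\nabla_{b_j}L=\nabla\Psi_j(b_j)$.

**The Gram matrix grows isotropically, up to one error term.** Let $G_j=\int(a_ja_j^\top+b_jb_j^\top)\,d\mu$. To first order, a gradient step adds $\gamma(N_j+N_j^\top)$ to $G_j$, where
$$
N_j=\int\big[a_j\nabla\Psi_j(a_j)^\top-b_j\nabla\Psi_j(b_j)^\top\big]d\mu=-s\,\mathbb E\big[\mathbf 1_{y=j}\nabla_{z_1}\ell(M)\,z_1^\top\big].
$$
Since $\ell(M)$ grows at most linearly, we may integrate by parts in $z_1$:
$$
N_j=sL_jI_K+E_j,\qquad E_j=s\,\mathbb E\Big[\mathbf 1_{y=j}\int\ell(M)\,\nabla p_j(z_1)z_1^\top dz_1\Big].\tag{5.1}
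$$
The main term is a multiple of the identity for every density. The error is small when the loss comes from patches near the origin.

A subscript $t$ denotes evaluation at $w^t$. Set $h_t=\gamma L_t$ and $\tau_t=\tau_{+1,t}+\tau_{-1,t}=2+\sum_{t'<t}h_{t'}$. Define
$$
\epsilon_t=\frac{\|E_{+1,t}\|_2+\|E_{-1,t}\|_2}{L_t},\qquad\mathcal E_T=\sum_{t<T}\epsilon_th_t,\qquad\mathcal I_T=\sum_{t<T}\frac{\epsilon_th_t}{\tau_t}.
$$

**Lemma 5.1.** Along any admissible trajectory, $h_t\le1$, $\epsilon_t\le C$, and
$$
\|b^t\|\le C,\qquad\|a^t\|^2\le C\tau_t,\qquad c\tau_t^{-D/2}\le L_t\le C,\qquad\tau_t\ge c\,\bar t^{\,2/(D+2)}.
$$
Moreover,
$$
\|G_{j,T}-2s\tau_{j,T}I_K\|_2\le C(1+\mathcal E_T),\tag{5.2}
$$
$$
\log\big(L_T\tau_T^{D/2}\big)+\sum_{t<T}\frac{\gamma\|\nabla_uL_t\|^2}{L_t}\le C(1+\mathcal I_T).\tag{5.3}
$$

**A small error stays small.** By Lemma 5.1, the task is to bound $\mathcal I_T$. The next lemma shows that it suffices to do so at one late time. Let $d'=(P-s)(d-2K)$ and $\alpha=1/(4(D+d'+1))$.

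**Lemma 5.2.** For every $H>0$ there are constants $c_H,C_H,\tau(H)$ such that every admissible trajectory satisfies the following.

1. If $\mathcal I_t\le H$, then $\epsilon_t\le C_H\tau_t^{-\alpha}$, and $c_H\le L_{j,t}\tau_t^{D/2}\le C_H$ for both $j$.
2. If $\mathcal I_{t_0}\le H$ and $\tau_{t_0}\ge\tau(H)$ for some $t_0$, then $\mathcal I_t\le H+1$ along the whole trajectory.

**Volume expansion makes the error small.** This is the main step. Each $a_j$ is moved by the map $\mathrm{id}+\gamma\nabla\Psi_j$, which expands volumes because $\Psi_j$ is convex. If the filters neglect a direction, the loss spreads out along it and the expansion is fast. At infinite width the filters have a density, so the total expansion is limited by the volume of the region they occupy.

**Lemma 5.3.** Along the infinite-width trajectory, $\sup_T\mathcal I_T\le C$.

**A finite network follows the infinite one for long enough.**

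**Lemma 5.4.** Fix $A,\varepsilon>0$. The following holds with probability tending to one as $m\to\infty$, uniformly in $\gamma\le\gamma_0$ and $n\ge m^4$. Gradient descent is admissible up to time $T^*$. It can also be realized on a common index space with the infinite-width trajectory, so that the two are within distance $\varepsilon$ whenever $\gamma t\le A$.

*Proof of Theorem 4.1.* Let $H$ be the bound in Lemma 5.3. By Lemma 5.1, there is a constant $A$ such that every admissible trajectory has $\tau_{t_0}\ge\tau(H+1)$ at $t_0=\lfloor A/\gamma\rfloor$. For large $m$ we have $t_0\le T^*$. Now
$$
\mathcal I_{t_0}=\sum_{t<t_0}\gamma\big(\|E_{+1,t}\|_2+\|E_{-1,t}\|_2\big)/\tau_t .
$$
Here $\tau_t\ge2$ and $\|E_{j,t}\|_2\le C$, and $L$ and $E_j$ are $C$-Lipschitz in $w$ (Appendix C.1). Lemma 5.4 with a small constant $\varepsilon$ therefore gives $\mathcal I_{t_0}\le H+1$ for the finite network, with probability at least $1-\delta$ once $m\ge m_0$. By Lemma 5.2, for all $t\le T^*$,
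$$
\mathcal I_t\le H+2,\qquad\epsilon_t\le C\tau_t^{-\alpha},\qquad L_{j,t}\asymp\tau_t^{-D/2}.\tag{5.4}
$$
Consequently $\tau_{t+1}^{1+D/2}-\tau_t^{1+D/2}\asymp\gamma$. Hence $\tau_{j,t}\asymp\tau_t\asymp\bar t^{\,2/(D+2)}$ and $h_t/\tau_t\asymp\gamma/\bar t$. Also $\mathcal E_t\le C\tau_t^{1-\alpha}$, so (5.2) and $\|b^t\|\le C$ give
$$
\Big\|\int a_j^ta_j^{t\top}d\mu-2s\tau_{j,t}I_K\Big\|_2\le C\tau_t^{1-\alpha}.\tag{5.5}
$$
This proves the claims about $W_jU_j$ and $W_jU_{-j}$.

For the background component, define $g(x)=\|\nabla_uL_t\|/L_t$ for $x\in[\tau_t,\tau_{t+1})$ and $t<T^*$, and $g=0$ elsewhere. By (5.3) and (5.4), $\int g^2\le C$. By admissibility, $\|u^t\|\le C+\int_0^{\tau_t}g$. Hardy's inequality
$$
\int_0^\infty\Big(\frac1x\int_0^xg\Big)^2dx\le4\int_0^\infty g^2
$$
then gives $\sum_th_t\|u^t\|^2/\tau_t^2\le C$. This is the stated sum.

If $n=\infty$, then $\|u^t\|=o(\sqrt{\tau_t})$, because $\int_0^xg=o(\sqrt x)$ for every square-integrable $g$. Together with (5.5) and $\|b^t\|\le C$, this gives the limit. ∎

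### 5.2 Proof of Theorem 3.2

Work on the same event. Put $B=\int a_ja_j^\top d\mu$ and $\varrho=\|b_{-j}\|^2+\|u_j\|^2$. Then
$$
\|W_j\|_F^2/m=\operatorname{tr}B+\varrho,\qquad\|B\|_2\le\|W_j\|_2^2/m\le\|B\|_2+\varrho .
$$
By (5.5) and the trivial bound $\mathrm{sr}(W_j)\le d$,
$$
|\mathrm{sr}(W_j^{(t)})-K|\le C\big(\tau_t^{-\alpha}+\|u^t\|^2/\tau_t\big).
$$
Multiply by $1/t$, which is at most $2\gamma/\bar t$ for $t\ge1/\gamma$, and sum using Theorem 4.1. This gives the first bound. When $n=\infty$ the right side tends to zero, which gives the limit. The loss estimate follows from (5.4). ∎

## 6 Conclusions and future work

For continuous clean patches, the stable rank of a trained CNN measures dimension. The loss concentrates near the origin, where every smooth positive density is nearly constant. The training dynamics then no longer distinguish between directions of the subspace.

Three questions remain open. We do not know the smallest width that suffices. We do not know whether the second item of Condition 3.1, which is used only in Lemma 5.3, can be removed. Finally, the integration by parts in (5.1) needs only a linear first layer, which suggests studying the same phenomenon in deep networks.

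## A Additional related works

**Rank and implicit bias.** On nearly orthogonal data, Kou et al. (2023) prove that the stable rank of each class of neurons tends to one for leaky ReLU and stays bounded for ReLU. Xu et al. (2026) find low-rank training dynamics on whitened inputs, with a rank governed by the output dimension. For homogeneous networks on finite separable data, Lyu and Li (2020) and Chizat and Bach (2020) describe the limit through margins. Our distribution has no positive margin, so these results do not apply. Inequality (5.3) is nonetheless modeled on the normalized-margin argument of Lyu and Li, which bounds the gradient below by its radial part.

**Data on subspaces.** Long et al. (2020) train a two-layer ReLU network with the hinge loss on classes that have densities on orthogonal subspaces. They prove convergence of the loss when the weights stay bounded. The observation that the rows $a_j$ lengthen while the rows $b_j$ shorten is theirs. Xu et al. (2025) show that random features separate a union of subspaces. Neither work determines the spectrum of the trained weights.

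**Techniques.** Mousavi-Hosseini et al. (2022) use Stein's lemma and weight decay to bound the rank from above. Identity (5.1) is a Stein-type identity used to bound it from below. It is related to the log-determinant term of Bell and Sejnowski (1995) and to the conservation laws of Kunin et al. (2021). Power laws with exponent $1/3$, the value of ours at $D=1$, appear for cross-entropy training in Liu et al. (2026). The finite-time comparison in Lemma 5.4 is standard in mean-field theory (Mei et al., 2018; Chizat and Bach, 2018).

## B Proof of Proposition 2.3

By the law of large numbers, $\frac2n\hat X_j\hat X_j^\top\to sU_j\Sigma_jU_j^\top+(P-s)\sigma_{\rm noise}^2\Pi$. The two terms act on orthogonal subspaces. Divide the trace by the largest eigenvalue. ∎

## C Proofs in Section 5

### C.1 Preliminary lemmas

Write $|X|=\sum_p|x^{(p)}|$. As a function of $w$, the margin is $\sqrt2|X|$-Lipschitz and has a $C|X|^2$-Lipschitz gradient. Hence $L$ and $E_j$ are $C$-Lipschitz. Since $\ell''\le|\ell'|$ and $|\ell'|$ is monotone, the gradients of $\ell(M)$ at $w$ and $w'$ differ by at most
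$$
C|X|^2\big(|\ell'(M)|+|\ell'(M')|\big)\|w-w'\|.
$$
Using $|\ell'|^2\le\min\{1,\ell\}$ and Cauchy–Schwarz, we obtain
$$
\|\nabla L(w)-\nabla L(w')\|\le C\min\big\{1,\sqrt{L(w)+L(w')}\big\}\,\|w-w'\|.\tag{C.1}
$$

The function $\sigma''$ is bounded and is continuous except at $\kappa$, and $z_1$ has a density. So $\Psi_j$ is $C^2$, with $\Psi_j(0)=0$ and $\nabla\Psi_j(0)=0$. For small $\gamma_0$ we have $0\preceq\gamma\nabla^2\Psi_j\preceq I$.

Fix $r_0\in(0,1]$ such that $p_j\ge p_j(0)/2$ on $\mathbb B(r_0)$ for both $j$. Given the label $y$ and the background $\xi$, set
$$
\lambda=1+(-y\beta)_+,\qquad\omega=e^{-(y\beta)_+},\qquad\psi=2s\phi_{a_y}/\lambda,
$$
$$
\mathcal K=\{z\in\mathbb B(r_0):\psi(z)\le1\},\qquad v=\operatorname{vol}\mathcal K,\qquad R=\max_{z\in\mathcal K}|z| .
$$
We call the convex body $\mathcal K$ the *blind spot*. It consists of the small patches to which the network responds weakly. Let $\widetilde{\mathbb E}Y=\mathbb E[\ell(M)Y]/L$ be the loss-weighted expectation, and $\widetilde{\mathbb P}$ the corresponding probability.

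**Lemma C.1.** If $z_1,\dots,z_s\in\mathcal K$, then $|\ell'(M)|\ge c\omega$ and $\ell(M)\ge c\lambda\omega$. For every $w$,
$$
L\ge c\,\mathbb E\Big[(1+|\beta|)\min\Big\{1,\frac{1+|\beta|}{\|a\|}\Big\}^D\Big].\tag{C.2}
$$
If $\|b\|\le C$, then for every $Y=Y(y,\xi)\ge0$,
$$
L\,\widetilde{\mathbb E}Y\asymp\mathbb E[\lambda\omega v^sY],\qquad\epsilon\le C\,\widetilde{\mathbb E}R,\qquad\sup_x|\nabla\Psi_j(x)|\le CL.\tag{C.3}
$$

*Proof.* On $\mathcal K^s$ we have $M\le\lambda/2+y\beta$. The right side equals $1/2+y\beta$ if $y\beta\ge0$, and $1-\lambda/2$ otherwise. This gives the pointwise bounds, and hence $\mathbb E[\ell(M)\mid y,\xi]\ge c\lambda\omega v^s$.

Since $\phi_{a_y}(z)\le\|a\||z|$, the blind spot contains $\mathbb B(\min\{r_0,\lambda/(2s\|a\|)\})$. For each $\xi$, one of the two labels has $y\beta=-|\beta|$. This proves (C.2).

For the upper bounds, use $\ell(M)\le\lambda\log(1+e^{-M/\lambda})\le\lambda e^{-M/\lambda}$, which holds because $\lambda\ge1$. Since $e^{-y\beta/\lambda}\le e\omega$,
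$$
\ell(M)\le e\lambda\omega\prod_{i=1}^s\exp\big(-\psi(z_i)/(2s)+C|z_i|\big).
$$
Let $|z|_{\mathcal K}=\inf\{x>0:z\in x\mathcal K\}$. If $|z|_{\mathcal K}\ge1$, the boundary point $z/|z|_{\mathcal K}$ has norm $r_0$ or satisfies $\psi=1$. By convexity, $|z|_{\mathcal K}\le1+\psi(z)+|z|/r_0$ for all $z$. The tail assumption then yields
$$
e^{-\psi(z)/(2s)+C|z|}\big(p_y(z)+|\nabla p_y(z)|\big)\le Ce^{-|z|_{\mathcal K}/(2s)}.
$$
By scaling, $\int e^{-|z|_{\mathcal K}/(2s)}dz\le Cv$. Since $|z|\le R|z|_{\mathcal K}$, also $\int|z|e^{-|z|_{\mathcal K}/(2s)}dz\le CRv$.

Given $(y,\xi)$, the expected loss is therefore at most $C\lambda\omega v^s$. The contributions to $\|E_y\|_2$ and to $\mathbb E[\ell(M)|z_1|]$ are at most $C\lambda\omega v^sR$. As $|\ell'|\le\ell$ and $R\le1$, (C.3) follows. ∎

### C.2 Proof of Lemma 5.1

We have $\sum_t\gamma\bar t^{\,-2}\le2$ and $\|w^t\|\le C\bar t$. The map $\mathrm{id}-\gamma\nabla\Psi_j$ is 1-Lipschitz and fixes the origin, so $\|b^t\|\le C$. Thus (C.3) applies, and $\epsilon_t\le C$.

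**Descent.** Let $L_t'$ be the loss at $w^t-\gamma\nabla L_t$. By (C.1), for small $\gamma_0$ the loss is at most $L_t$ on the segment from $w^t$ to this point. Applying (C.1) again along the segment gives
$$
L_t-L_t'\ge\gamma\big(1-\tfrac12\min\{1,\sqrt{L_t}\}\big)\|\nabla L_t\|^2 .
$$
The function $\Phi(x)=\log x+2\sqrt x$ is concave, with $\Phi'(x)=(1+\sqrt x)/x$. Therefore
$$
\gamma\|\nabla L_t\|^2\le2(L_t-L_t'),\qquad\gamma\|\nabla L_t\|^2/L_t\le\Phi(L_t)-\Phi(L_t').
$$
Admissibility gives $|L_{t+1}-L_t'|\le C\gamma\bar t^{\,-D-2}$, and (C.2) gives $L_t'\ge c\bar t^{\,-D}$. So $\Phi(L_{t+1})-\Phi(L_t')\le C\gamma\bar t^{\,-2}$. Summing over $t$, we get $L_t\le C$, $\sum_t\gamma\|\nabla L_t\|^2\le C$, and
$$
\sum_{t<T}\frac{\gamma\|\nabla L_t\|^2}{L_t}\le C+\log\frac1{L_T}.\tag{C.4}
$$
In particular, $h_t\le1$ for small $\gamma_0$.

**The Gram matrix.** Expanding one step gives
$$
\|G_{j,t+1}-G_{j,t}-\gamma(N_{j,t}+N_{j,t}^\top)\|_2\le C\gamma^2\|\nabla L_t\|^2+C\gamma\bar t^{\,-D-1}.
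$$
The right side has bounded sum, so (5.1) implies (5.2). Since $\mathcal E_t\le C\tau_t$, we get $\|a^t\|^2\le C\tau_t$. Then (C.2) gives $L_t\ge c\tau_t^{-D/2}$. Hence $\tau_{t+1}^{1+D/2}-\tau_t^{1+D/2}\ge c\gamma$, which proves the lower bound on $\tau_t$. For later use, (C.4) and Cauchy–Schwarz also give
$$
\sum_{t<T}\gamma\|\nabla L_t\|\le C\sqrt{\tau_T\log\tau_T}.\tag{C.5}
$$

**Proof of (5.3).** Let $x=(a,b)$. Taking traces in (5.1) and (5.2),
$$
-\langle x,\nabla_xL\rangle\ge L(D-K\epsilon),\qquad\|x\|^2\le2D\tau+C(1+\mathcal E).
$$
Expanding $\|\nabla_xL+Lx/(2\tau)\|^2\ge0$ therefore yields
$$
\frac{\gamma\|\nabla_xL_t\|^2}{L_t}\ge\frac{h_t}{\tau_t}\Big(\frac D2-K\epsilon_t-C\,\frac{1+\mathcal E_t}{\tau_t}\Big).
$$
We have $\sum_{t<T}h_t/\tau_t\ge\log(\tau_T/2)$ and $\sum_{t\ge t'}h_t/\tau_t^2\le C/\tau_{t'}$. Exchanging the order of summation, the latter gives $\sum_{t<T}h_t\mathcal E_t/\tau_t^2\le C\mathcal I_T$. Thus
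$$
\sum_{t<T}\frac{\gamma\|\nabla_xL_t\|^2}{L_t}\ge\frac D2\log\tau_T-C(1+\mathcal I_T).
$$
Subtract this from (C.4), using $\|\nabla L\|^2=\|\nabla_xL\|^2+\|\nabla_uL\|^2$. ∎

### C.3 Proof of Lemma 5.2

We first show that the bias is polynomially smaller than $\sqrt{\tau_t}$.

**Lemma C.2.** Along any admissible trajectory, $\widetilde{\mathbb P}_t(\lambda>C\tau_t^{1/2-\alpha})\le C/\tau_t$.

*Proof.* Write the background as $\sigma_{\rm noise}g$, with $g$ standard Gaussian in $\mathbb R^{d'}$. Let $\beta^0(g)$ be $\beta$ with $\sigma$ replaced by the ReLU. Then $\beta^0$ is positively homogeneous and $|\beta-\beta^0|\le P\kappa$. By (C.5), $Q=C\sqrt{\tau_t\log\tau_t}$ bounds both $\|a^t\|$ and the Lipschitz constant of $\beta^0$. Let $B=\max_{|g|=1}|\beta^0(g)|\le Q$.

Suppose $B\ge4P\kappa$. Then $|\beta|\ge B/4$ on the ball of radius $B/(2Q)$ around a maximizer. This ball has Gaussian measure at least $c(B/Q)^{d'}$. So (C.2) gives $C\ge L_t\ge cB(B/Q)^{D+d'}$. In all cases, therefore,
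$$
B\le CQ^{1-4\alpha}\le C\tau_t^{1/2-2\alpha}\sqrt{\log\tau_t}.
$$
It follows that $\lambda\le C+B|g|\le C\tau_t^{1/2-\alpha}$ when $|g|\le\tau_t^{\alpha/2}$. By (C.3), the remaining event has $\widetilde{\mathbb P}_t$-probability at most
$$
C\tau_t^{D/2}\,\mathbb E\big[(1+Q|g|)\mathbf 1\{|g|>\tau_t^{\alpha/2}\}\big]\le C/\tau_t.\qquad∎
$$

*Proof of Lemma 5.2.* In this proof constants may depend on $H$. If $\mathcal I_t\le H$, then (5.3) gives $L_t\le C\tau_t^{-D/2}$. By (C.2), $\mathbb E|\beta|\le C$. Jensen's inequality then gives $\mathbb Ee^{-|\beta|}\ge c$.

Let $\mathcal K_j=\{z\in\mathbb B(r_0):2s\phi_{a_j}(z)\le1\}$. By convexity, $\mathcal K_y\subset\mathcal K\subset\lambda\mathcal K_y$. Hence (C.3) gives $L_{j,t}\ge c(\operatorname{vol}\mathcal K_j)^s$. Since $\mathcal K_j\supset\mathbb B(c\tau_t^{-1/2})$, we obtain both
$$
L_{j,t}\ge c\tau_t^{-D/2}\qquad\text{and}\qquad\operatorname{vol}\mathcal K_j\le C\tau_t^{-K/2}.
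$$
The convex hull of that ball and a point $z\in\mathcal K_j$ has volume at least $c|z|\tau_t^{-(K-1)/2}$. So $\mathcal K_j\subset\mathbb B(C\tau_t^{-1/2})$, and $R\le\min\{1,C\lambda\tau_t^{-1/2}\}$. Lemma C.2 and (C.3) now give $\epsilon_t\le C\tau_t^{-\alpha}$. This proves the first part.

For the second part, suppose $t\ge t_0$ and $\mathcal I_t\le H+1$. Since $\mathcal I$ is nondecreasing, the first part applies with $H+1$ at all times up to $t$. Thus
$$
\mathcal I_{t+1}\le H+C_{H+1}\sum_{t'=t_0}^th_{t'}\tau_{t'}^{-1-\alpha}\le H+C\tau_{t_0}^{-\alpha}.
$$
This is at most $H+1$ if $\tau(H)$ is large, and induction completes the proof. ∎

### C.4 Proof of Lemma 5.3

At infinite width, $a_j^t=\mathcal T_{j,t}(a_j^0)$, where $\mathcal T_{j,t}$ is a composition of maps $\mathrm{id}+\gamma\nabla\Psi_j$. By convexity, each such map is injective, does not decrease norms, and has Jacobian matrix $\succeq I$. So $a_j^t$ has a density, and $\phi_{a_j}$ is $C^2$ for the same reason that $\Psi_j$ is. Define
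$$
\Gamma=1+\frac1v\int_{\mathcal K}|z|^2\Delta\psi\,dz,\qquad\bar\psi=\frac1v\int_{\mathcal K}\psi\,dz.
$$
Call $\mathcal K$ *balanced* if every half-space with the origin on its boundary contains at least a fraction $4^{-K-1}$ of the volume of $\mathcal K$. Lemma E.1 shows that
$$
R^2\le Cv^{2/K}\,\Gamma,\qquad\text{and}\qquad\bar\psi\,\Gamma\ge c\ \text{ if }\mathcal K\text{ is not balanced}.\tag{C.6}
$$
We will bound the time average of $\Gamma$, then that of $v$, and conclude using $\epsilon\le C\widetilde{\mathbb E}R$.

**Step 1: volume expansion bounds $\Gamma$.** We claim that
$$
\sum_{t<T}h_t\widetilde{\mathbb E}_t\Gamma\le C\big(\tau_T+\|a^T\|^2\log\tau_T\big).\tag{C.7}
$$
Let $J_j=\log\det\nabla\mathcal T_{j,T}(a_j^0)$. Since $0\preceq\gamma\nabla^2\Psi_j\preceq I$, we have $J_j\ge\frac\gamma2\sum_{t<T}\Delta\Psi_{j,t}(a_j^t)$. At each time, Fubini's theorem gives
$$
\sum_j\int|a_j|^2\Delta\Psi_j(a_j)\,d\mu=s\,\mathbb E\big[|\ell'(M)|\,|z_1|^2\Delta\phi_{a_y}(z_1)\big].
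$$
Restrict the expectation to $z_1,\dots,z_s\in\mathcal K$. By Lemma C.1, the right side is at least $c\,\mathbb E[\lambda\omega v^s(\Gamma-1)]\ge cL\,\widetilde{\mathbb E}(\Gamma-1)$. As $|a_j^t|\le|a_j^T|$, it follows that
$$
\sum_{t<T}h_t\widetilde{\mathbb E}_t(\Gamma-1)\le C\sum_j\int|a_j^T|^2J_j\,d\mu.\tag{C.8}
$$

To bound the right side, note that $a_j^0$ has a bounded density and $\mathcal T_{j,T}$ is injective. A change of variables gives
$$
\int e^{J_j}(1+|a_j^T|)^{-K-1}d\mu\le C\int_{\mathbb R^K}(1+|x|)^{-K-1}dx\le C.
$$
The inequality $x\le e^x$, applied to $x=J_j-(K+3)\log(1+|a_j^T|)$, gives
$$
|a_j^T|^2J_j\le(K+3)|a_j^T|^2\log(1+|a_j^T|)+e^{J_j}(1+|a_j^T|)^{-K-1}.
$$
By (C.3), $|a_j^T|\le|a_j^0|+C\tau_T$. Where $|a_j^0|\le\tau_T$, the logarithm is at most $C\log\tau_T$. Elsewhere $|a_j^T|\le C|a_j^0|$, and the integral of the first term over this set is bounded by a Gaussian moment. So (C.8) is at most $C(1+\|a^T\|^2\log\tau_T)$, which proves (C.7).

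**Step 2: balanced blind spots are small on average.** Let $\mathcal K$ be balanced and let $\theta$ be a unit vector. For small $c$, the slab $\{|z|\le1,\ 0\le\langle\theta,z\rangle\le cv\}$ has volume at most $4^{-K-1}v/2$. So $\langle\theta,z\rangle\ge cv$ on a constant fraction of $\mathcal K$.

For $|x|\ge1$, convexity gives $\sigma(cv|x|)\ge|x|\sigma(cv)\ge c|x|v^q$. Hence, by convexity of $\Psi_j$ and Lemma C.1,
$$
|\nabla\Psi_j(x)|\ge\frac{\Psi_j(x)}{|x|}\ge cL\,\widetilde{\mathbb E}\big[\mathbf 1_{y=j}\mathbf 1_{\rm balanced}\,v^q/\lambda\big].
$$
Since $\mu(|a_j^t|\ge1)\ge\mu(|a_j^0|\ge1)\ge c$, we get $\|\nabla L\|\ge cL\,\widetilde{\mathbb E}[\mathbf 1_{\rm balanced}\,v^q/\lambda]$. Lemma C.2 and (C.5) then give
$$
\sum_{t<T}h_t\widetilde{\mathbb E}_t[\mathbf 1_{\rm balanced}\,v^q]\le C\tau_T^{1/2-\alpha}\sum_{t<T}\gamma\|\nabla L_t\|+C\log\tau_T\le C\tau_T^{1-\alpha/2}.\tag{C.9}
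$$

**Step 3: all blind spots are small on average.** We show that for every $k>0$,
$$
\sum_{t<T}h_t\widetilde{\mathbb E}_tv^q\le C_k\,\tau_T/\log^k\tau_T.\tag{C.10}
$$

*Case (a): even densities.* Suppose the laws of $a_j$ and $b_j$ are symmetric, as they are at $t=0$. Then $M$ is even in $z_1$, so $\Psi_j$ is even, and the next step preserves the symmetry. By induction, $\mathcal K=-\mathcal K$ at all times. Every blind spot is balanced, and (C.9) implies (C.10).

*Case (b): equal densities.* Suppose that $a_{+1},a_{-1}$ have the same law, that $b_{+1},b_{-1}$ have the same law, and that $u=u^0$. This holds at $t=0$. Then $\beta=0$ and $\Psi_{+1}=\Psi_{-1}$. Also $\nabla_uL=0$, because $(y,M)$ is independent of $\xi$ and $\mathbb E[y\ell'(M)]=0$. So these properties persist. At each time there is therefore one deterministic blind spot, and $L_t\asymp v_t^s$. The loss is nonincreasing, so $v_{t'}\ge cv_t$ for $t'\le t$.

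We claim that
$$
L_T\le C\exp\big(-(\log\tau_T)^{1/3}\big).\tag{C.11}
$$
This implies (C.10), by splitting the sum at $\tau_t=\sqrt{\tau_T}$.

To prove the claim, let $\Lambda=\log\tau_T$, which we may assume is large. Call $t\le T$ *late* if $\tau_t\ge\sqrt{\tau_T}$. If some late $t$ has $v_t^q<\tau_t^{-\alpha/4}$, then $L_T\le L_t\le C\tau_T^{-c}$ and (C.11) holds.

Otherwise, fix a late $t$. By (C.9), the balanced times $t'<t$ have total weight $\sum h_{t'}\le C\tau_t^{1-\alpha/4}$. The unbalanced times thus have total weight at least $\tau_t/2$. At every time $t'$, convexity and Lemma C.1 give
$$
\|a^{t'+1}\|^2-\|a^{t'}\|^2\ge2\gamma\sum_j\int\Psi_j(a_j)\,d\mu=2\gamma s\,\mathbb E\big[|\ell'(M)|\phi_{a_y}(z_1)\big]\ge ch_{t'}\bar\psi_{t'}.
$$
Combining this with (C.6), (C.7) and Cauchy–Schwarz,
$$
c\tau_t^2\le\Big(\sum_{t'<t}h_{t'}\bar\psi_{t'}\Big)\Big(\sum_{t'<t}h_{t'}\Gamma_{t'}\Big)\le C\|a^t\|^2\big(\tau_t+\Lambda\|a^t\|^2\big).
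$$
Hence $\|a^t\|^2\ge c\tau_t/\sqrt\Lambda$ at every late time.

Since $h_t\le1$, we can choose at least $c\Lambda/\log\Lambda$ late times $t_1<t_2<\cdots$ with $\tau_{t_{i+1}}\ge\Lambda\tau_{t_i}$. Lemma 5.1 gives $\|a^{t_i}\|^2\le C\tau_{t_{i+1}}/\Lambda$. For large $\Lambda$, therefore,
$$
\frac{c\,\tau_{t_{i+1}}}{\sqrt\Lambda}\le\|a^{t_{i+1}}-a^{t_i}\|^2\le\tau_{t_{i+1}}\sum_{t_i\le t<t_{i+1}}\frac{\gamma\|\nabla L_t\|^2}{L_t}.
$$
Divide by $\tau_{t_{i+1}}$, sum over $i$, and use (C.4). This gives $C+\log(1/L_T)\ge c\sqrt\Lambda/\log\Lambda$, which proves (C.11).

**Step 4: conclusion.** Hölder's inequality and (C.10) with $k=5Kq/2$ give
$$
\sum_{t<T}h_t\widetilde{\mathbb E}_tv^{2/K}\le C\tau_T/\log^5\tau_T.
$$
By (C.3), (C.6), (C.7) and $\|a^T\|^2\le C\tau_T$,
$$
\mathcal E_T\le C\Big(\sum_{t<T}h_t\widetilde{\mathbb E}_t\Gamma\Big)^{1/2}\Big(\sum_{t<T}h_t\widetilde{\mathbb E}_tv^{2/K}\Big)^{1/2}\le\frac{C\tau_T}{\log^2\tau_T}.
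$$
The times with $2^i\le\tau_t<2^{i+1}$ thus contribute at most $C/i^2$ to $\mathcal I_T$. Summing over $i\ge1$ proves the lemma. ∎

### C.5 Proof of Lemma 5.4

**Sampling error.** Let $n<\infty$. We show that, with probability tending to one,
$$
\sup_{\|w\|\le n}\|\nabla L_S(w)-\nabla L(w)\|\le n^{-1/3}.\tag{C.12}
$$
By Chebyshev's inequality, the sample mean of $|X|^2$ is at most $C$ with probability at least $1-C/n$. On this event $\nabla L_S$ is $C$-Lipschitz.

The parameter space has dimension $2md$. Take a $1/n$-net of the ball of radius $n$ and a $1/2$-net of the unit sphere. There are at most $\exp(Cm\log n)$ pairs of net points. For each pair, the directional derivative of a single-sample loss is bounded by the sub-Gaussian variable $\sqrt2|X|$. Its sample mean therefore deviates by more than $n^{-1/3}/4$ with probability at most $2\exp(-cn^{1/3})$. Since $m\le n^{1/4}$, a union bound proves (C.12).

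For $t\le T^*$ we have $n^{-1/3}\le\bar t^{\,-D-2}$. By induction, $\|w^t\|\le C\bar t\le n$ and $\|\nu^t\|\le n^{-1/3}$ on this range. When $n=\infty$, simply $\nu^t=0$.

**Initialization.** Let $\rho_m$ be the Wasserstein-2 distance between $N(0,\sigma_0^2I_{2d})$ and the empirical law of the pairs $(w_{+1,r}^{(0)},w_{-1,r}^{(0)})$. Weak convergence together with convergence of second moments implies Wasserstein-2 convergence (Villani, 2009, Theorem 6.9). So $\rho_m\to0$ in probability. When $\rho_m\le1$, the initial norm bound in the definition of admissibility holds.

Use an optimal coupling as the common index space. Both trajectories lift to it without changing their losses or Gram matrices. By (C.1), their distance at time $t\le A/\gamma$ is at most $e^{CA}(\rho_m+An^{-1/3})$. This tends to zero in probability. ∎

## D Proof of Corollary 4.2

For $n=\infty$, Theorem 4.1 gives
$$
W^{(t)\top}W^{(t)}=2sm\sum_j\tau_{j,t}U_jU_j^\top+o(m\tau_t).
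$$
The first claim follows from Weyl's inequality.

For the second claim, consider the infinite-width trajectory. Step 3(b) of Appendix C.4 shows that $u^t=u^0$ and $\tau_{+1,t}=\tau_{-1,t}$. By Lemmas 5.1–5.3, estimate (5.5) holds on this trajectory. Hence
$$
\Big\|\sum_j\int w_j^tw_j^{t\top}d\mu-s\tau_t(I_d-\Pi)\Big\|_2\le C\tau_t^{1-\alpha}.
$$
By Lemma 5.4 with $\varepsilon=1$, the finite matrix $W^{(t)\top}W^{(t)}/m$ differs from this Gram matrix by at most $C\sqrt{\tau_t}$ for $t\le A/\gamma$. Divide its trace by its largest eigenvalue, and use that $I_d-\Pi$ is a projection of rank $2K$. ∎

## E Technical lemma

We use the Faber–Krahn inequality in the following form. If a Lipschitz function $F$ on $\mathbb R^K$ vanishes outside a convex body of volume $v$, then $\int F^2\le C_Kv^{2/K}\int|\nabla F|^2$.

**Lemma E.1.** Let $K\ge2$, and let $\psi\ge0$ be a convex $C^2$ function on $\mathbb R^K$ with $\psi(0)=0$. Define $\mathcal K,v,R,\Gamma,\bar\psi$ as in Appendix C. Then (C.6) holds, with constants depending only on $K$ and $r_0$.

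*Proof.* Let $g=(1-\psi)_+$, $\chi=(1-|z|^2/r_0^2)_+$ and $\rho=|z|^2\chi^2$. The weight $\rho$ has a Lipschitz gradient and $|\Delta\rho|\le C$. Two integrations by parts give
$$
\int\rho g\,\Delta\psi=\int\rho|\nabla g|^2-\frac12\int g^2\Delta\rho .
$$
Both $\rho g$ and $g^2\Delta\rho$ vanish outside $\mathcal K$, and $\Delta\psi\ge0$. Therefore
$$
\int\rho|\nabla g|^2\le Cv\Gamma.\tag{E.1}
$$

**First inequality.** Apply Faber–Krahn to $z_i\chi g$ for each coordinate $i$, and sum. By (E.1),
$$
\int\rho g^2\le Cv^{2/K}\Big(v+\int\rho|\nabla g|^2\Big)\le Cv^{1+2/K}\Gamma .
$$
On $\mathcal K/2$ we have $g\ge1/2$ and $\chi\ge3/4$. Choose $z^*\in\mathcal K$ with $|z^*|=R$. The set $\frac38z^*+\frac18\mathcal K$ lies in $\mathcal K/2$, has volume $8^{-K}v$, and consists of points of norm at least $R/4$. So $\int\rho g^2\ge cR^2v$, which proves $R^2\le Cv^{2/K}\Gamma$.

**Second inequality.** Suppose $\mathcal K$ is not balanced. Define $r_1\le r_0$ by $\operatorname{vol}\mathbb B(r_1)=2\cdot4^{-K-1}v$. Then $\mathcal K$ cannot contain $\mathbb B(r_1)$, so $\psi>1$ at some point of this ball. By convexity, $\psi>1$ on a half-space $\{\langle\theta,z\rangle\ge r_1\}$ with $|\theta|=1$.

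Let $\zeta=\min\{1,2g\}$. It equals $1$ on $\mathcal K/2$ and $0$ on that half-space. The set $(\mathcal K/2)\setminus\mathbb B(2r_1)$ has volume at least $2^{-K-1}v$. Since $K\ge2$, a uniformly random rotation $O\in SO(K)$ sends each of its points into the half-space with probability at least $c$. Thus
$$
cv\le\mathbb E_O\int_{\mathbb B(r_0/2)}|\zeta(Oz)-\zeta(z)|\,dz\le\pi\int_{\mathbb B(r_0/2)}|z||\nabla\zeta|\,dz .
$$
For the last step, write $O=e^S$ with $S$ skew-symmetric and $\|S\|_2\le\pi$, and integrate along the path $e^{xS}z$, $0\le x\le1$.

Almost everywhere on $\mathbb B(r_0/2)$, the gradient of $\zeta$ vanishes outside $\{z\in\mathcal K:\psi\ge1/2\}$. By Markov's inequality, this set has volume at most $2\bar\psi v$. Cauchy–Schwarz and (E.1) bound the last integral by $Cv\sqrt{\bar\psi\,\Gamma}$. Hence $\bar\psi\,\Gamma\ge c$. ∎
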